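# On the Price of Unknown Energy in Multichannel Signal Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of unknown energy and random sign may appear in the $k$-th of countably many Gaussian channels with a known prior probability $p_k$. We ask what fraction of the excess power (power minus false alarm probability) of the known-energy Neyman–Pearson test can be kept by one test at all energies. For a fixed false alarm probability and every prior, we find the best fraction up to constant factors, as the root of a Kraft-type equation. It is at least of order $(1+H)^{-1/4}$, where $H$ is the entropy of the prior. Zipf priors on $n$ channels give every order $(\log n)^{-\varkappa}$ with $0\le\varkappa\le1/4$. In the regime of Burnaev and Golubev, where $\max_kp_k=O(1/n)$ and $H\le\log n+O(1)$, the best fraction is asymptotically $(4\pi/\log n)^{1/4}$. An explicit randomized test attains it, whereas the MAP test and the flat-prior Bayes test guarantee at most $n^{-1/2+o(1)}$.

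## 1. Introduction

Let $Y=(Y_1,Y_2,\dots)$ be the outputs of a multichannel system, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables. The noise level is known and is taken to be $1$. The hypotheses are
$$
\mathrm H_0:\ Y_k=\xi_k,\qquad\qquad \mathrm H_1:\ Y_k=\pm r\,\mathbf 1\{k=\nu\}+\xi_k .
$$
The channel $\nu$ has a known distribution $\mathbf P\{\nu=k\}=p_k$, and the two signs are equally likely. The channel, the sign and the noise are independent. The amplitude $r>0$ is unknown and does not depend on the channel.

A test is a measurable function $\phi(Y)\in[0,1]$. We fix $\alpha\in(0,1)$ and consider tests with false alarm probability $\mathbf E_0\phi=\alpha$. Power $\alpha$ can be had without looking at the data, so what a test gains from the observations is its *excess power*
$$
D_\phi(r)=\mathbf E_r\phi-\alpha=\mathbf E_0\,\phi(Y)\sum_kp_k[l_r(Y_k)-1],\qquad l_r(x)=e^{-r^2/2}\cosh(rx).
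$$
If $r$ is known, the Neyman–Pearson test attains $D(r)=\max_\phi D_\phi(r)$. For unknown $r$, define the efficiency of a test and the best possible efficiency by
$$
e(\phi)=\inf_{r>0}\frac{D_\phi(r)}{D(r)},\qquad \mathcal E(p)=\sup_\phi e(\phi).
$$

This criterion has two interpretations. First, by linearity, $\phi$ keeps at least the fraction $e(\phi)$ of the optimal excess power under every distribution of the amplitude. Second, suppose that the system is scanned $m$ times independently, and that each scan contains a signal with a small probability $\eta$. The number of alarms is then binomial with parameter $\alpha+\eta D_\phi(r)$. As $\eta\to0$, the number of scans needed to notice the signal from this count is proportional to $[\eta D_\phi(r)]^{-2}$. Thus a positive $e(\phi)$ is the square root of a worst-case Pitman efficiency.

Burnaev and Golubev [1] deal with the unknown energy by giving the signal the prior $\mathcal N(0,A^2)$. This leads to the test
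$$
\phi_A=\mathbf 1\Big\{\sum_kp_k\exp(\mu Y_k^2/2)\ge t\Big\},\qquad \mu=\frac{A^2}{1+A^2}.
$$
They let $A\to\infty$ and compare the resulting Bayes test $\phi_\infty$, for which $\mu=1$, with the maximum a posteriori (MAP) test
$$
\phi^*=\mathbf 1\big\{\max_kp_k\exp(Y_k^2/2)\ge t\big\}.
$$
Their priors have effective dimension $n\to\infty$. We express this by the condition
$$
\max_kp_k\le \frac{C_0}{n},\qquad H(p)=\sum_kp_k\log\frac1{p_k}\le\log n+C_0, \tag{1}
$$
with $C_0$ fixed. For both tests they find a parallelepiped, with typical half-sides near $\sqrt{2\log n}$, whose one-channel signals are missed with limiting probability at least $(1-\alpha)/2$.

Our aim is to determine how far these tests can be improved when all energies count, including those inside the parallelepiped. We also determine how the answer depends on the prior.

For known energy and equally likely channels, the problem goes back to Dobrushin [2] and to Burnashev and Begmatov [3]; see also [4]. Detection of sparse signals of unknown strength is treated in [5–7]. These works describe limiting error probabilities and detection boundaries. Such results do not determine $\mathcal E(p)$, because below the boundary both $D_\phi(r)$ and $D(r)$ tend to zero. We know of no earlier result on $\mathcal E(p)$, even for the uniform prior.

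Several of our tools come from elsewhere. Maximin efficiency is a classical criterion; see Gastwirth [8]. The Gaussian correlation kernel in the proof of Theorem 5, and the range of amplitudes on which it applies, are familiar from the work of Bickel and Chernoff on normal mixtures [9]. Chan [10] used the score $e^{x^2/4}$ to detect sparse changes, and a version for $p$-values appears in [11]. Lemma 2 is a testing analogue of the comparison between sums of independent variables and $L^1+L^2$ norms [12].

Section 2 treats arbitrary priors. Sections 3 and 4 concern priors satisfying (1). All proofs are in the Appendix.

## 2. Maximin test

Below, $Z$ is a standard Gaussian variable, $\Phi$ is its distribution function, and $\bar\Phi=1-\Phi$. Put
$$
\|p\|^2=\sum_kp_k^2,\qquad w_k=p_k/\|p\|,\qquad H_2(p)=-\log\|p\|^2\le H(p).
$$
Let $\mathcal G$ be the set of sequences $g=(g_k)$ of measurable functions $g_k:\mathbb R\to[0,1]$ with $\|g\|^2=\sum_k\mathbf Eg_k^2(Z)\le1$. For $r\ge0$ define
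$$
N_g(r)=\sum_kp_k\mathbf Eg_k(r+Z),\qquad N(r)=\max_{g\in\mathcal G}N_g(r),\qquad \psi(r)=\frac{r^2}2+\log N(r).
$$
The maximizer is explicit, and $\psi$ is convex with $r\le\psi'(r)\le2r$ (Lemma 1). Moreover, $N(r)\asymp D(r)$ for $r\ge1$ (Lemma 2).

We now inscribe a polygon in the graph of $\psi$. Put $r_0=0$. Let $r_{i+1}$ be the first point after $r_i$ for which the largest vertical distance between $\psi$ and its chord over $[r_i,r_{i+1}]$ equals $1$. Let $y_i$ be the slope of this chord, and put
$$
q_i=\frac{y_i}{y_i-r_i}\ge1 .
$$
Finally, let $\varepsilon(p)$ be the unique root in $(0,1)$ of
$$
\sum_{i=0}^\infty\varepsilon^{q_i}=1. \tag{2}
$$

The main result of the paper is that this root determines the price of unknown energy.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\alpha$, such that for every prior $p$*
$$
c\,\varepsilon(p)\le\mathcal E(p)\le C\,\varepsilon(p).
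$$

*Remark.* Equation (2) can be read as a budget. For amplitudes in $[r_i,r_{i+1}]$, the informative observations lie near the level $y_i$. Raising a threshold at that level by $s$ multiplies false alarms by about $e^{-sy_i}$ and detections by about $e^{-s(y_i-r_i)}$. Keeping a fraction $\varepsilon$ of the excess power therefore uses a fraction $\varepsilon^{q_i}$ of the budget. The upper bound says that no test, however it combines the channels, can avoid paying separately for the different intervals.

The first consequence holds for any number of channels.

**Theorem 2.** *For every prior $p$,*
$$
\mathcal E(p)\ge c\,[1+H_2(p)]^{-1/4},
$$
*where $c>0$ depends only on $\alpha$.*

The next example shows that the exponent $1/4$ cannot be reduced, and that every smaller nonnegative exponent occurs.

**Theorem 3.** *Fix $a\ge0$. Let $p_k$ be proportional to $k^{-a}$ for $k\le n$, and zero for $k>n$. Then, as $n\to\infty$,*
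$$
\mathcal E(p)\asymp
\begin{cases}
(\log n)^{-1/4}, & a\le1/2,\\
(\log n)^{-(1-a)/2}, & 1/2<a<1,\\
1, & a\ge1,
\end{cases}
$$
*with constants depending only on $a$ and $\alpha$.*

For every $a<1$ these priors have $H(p)=\log n+O(1)$. So the Shannon entropy, which gives the average energy of non-detectable signals in [1], does not determine even the order of $\mathcal E(p)$.

## 3. MAP and Bayes tests

Under (1), Theorem 2 guarantees efficiency of order at least $(\log n)^{-1/4}$. The tests studied in [1] fall short of this by a power of $n$.

**Theorem 4.** *Assume (1), and let $\phi$ be $\phi^*$ or $\phi_\infty$. For fixed $\theta\in(0,1/2)$ and $r=\theta\sqrt{2\log n}$,*
$$
\frac{D_\phi(r)}{D(r)}\le n^{-2(1/2-\theta)^2+o(1)}.
$$
*In particular, $e(\phi)\le n^{-1/2+o(1)}$. Furthermore, for every fixed $A\in(0,\infty)$ with $A\ne1$, there is $c(A)>0$ such that $e(\phi_A)\le n^{-c(A)}$ for large $n$.*

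Thus both tests can be improved polynomially in the inner half of the parallelepiped. Among fixed Gaussian priors for the signal, the only remaining candidate has the same variance as the noise.

## 4. Modified Bayes test

We start from the score $e^{x^2/4}$ of $\phi_1$ and correct it near the two ends of its useful range. As in [1], let
$$
b=\Big[2\log\frac n{\sqrt{\pi\log n}}\Big]^{1/2}.
$$
Writing $z=\min(|x|,b)$, put
$$
f(x)=z^2+e^{z^2/4}\Big[1+\frac{b^{1/4}}{\sqrt{b+1/b-z}}\Big],\qquad V^2=\operatorname{Var}f(Z),
$$
$$
T=\frac1V\sum_kw_k[f(Y_k)-\mathbf Ef(Z)].
$$
Define
$$
\hat\phi=\begin{cases}1,&\text{if }\max_kp_k\exp(Y_k^2/2)\ge1,\\ \Phi\big(b^{1/10}(T-t)\big),&\text{otherwise},\end{cases}
$$
where $t$ is chosen to give false alarm probability $\alpha$. This is possible for large $n$.

**Theorem 5.** *Assume (1). Then, as $n\to\infty$,*
$$
\mathcal E(p)\sim e(\hat\phi)\sim\Big(\frac{4\pi}{\log n}\Big)^{1/4},
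\qquad\qquad
\sup_{r>0}\,[D(r)-D_{\hat\phi}(r)]\to0.
$$

The constant depends neither on $\alpha$ nor on the shape of the prior. The second relation shows that the improvement for weak signals costs no limiting power at the detection boundary or beyond it.

*Remark.* The formula is an asymptotic statement and should not be used as an approximation for moderate $n$. Its right-hand side is below $1$ only when $n>e^{4\pi}$.

## Appendix

Constants $c,C>0$ may change from line to line. They depend only on $\alpha$ and on the parameters fixed in the statement being proved. If only one $p_k$ is nonzero, then $N\equiv1$ and $\mathcal E(p)=1$, so Theorems 1 and 2 are trivial. We exclude this case.

Let $\Lambda=-\log\bar\Phi$. The Mills ratio $M(x)=1/\Lambda'(x)=\int_0^\infty e^{-xt-t^2/2}dt$ is convex, and $x\le\Lambda'(x)\le x+1$ for $x\ge0$. For $L>0$, define the increasing map $\tau=\tau_L$ by $\Lambda(\tau(x))=\Lambda(x)+L$. For $F\ge0$ and Borel sets $B$,
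$$
\mathbf E[F(Z);Z\in\tau(B)]=e^{-L}\,\mathbf E[F(\tau(Z));Z\in B]. \tag{3}
$$
We have $\tau(x)-x\le L/x$ for $x>0$. Also, $\tau$ is convex, because $\tau''/\tau'=[M'(\tau)-M'(x)]/M(x)\ge0$.

We shall often use the fact that $|r+Z|$ increases stochastically with $r\ge0$.

Put $h_i=r_{i+1}-r_i$. Let $\bar\psi$ be the piecewise linear interpolant of $\psi$ at the points $r_i$, so that $\psi\le\bar\psi\le\psi+1$.

**Lemma 1.** *The maximum defining $N(r)$ is attained at*
$$
g^r_k(x)=\min(1,p_ke^{rx}/\lambda_r),
$$
*where $\lambda_r$ is determined by $\|g^r\|=1$. The function $\psi$ is convex and continuously differentiable. Its derivative lies in $[r,2r]$ and equals the mean of the probability measure*
$$
Q_r(dx)=e^{-\psi(r)}\sum_kp_kg_k^r(x)e^{rx}\,d\Phi(x).
$$
*Moreover,*
$$
\min(h_i,h_{i+1})(y_{i+1}-y_i)\ge1,\qquad r_i\ge i,\qquad \Lambda(y_{i+1})-\Lambda(y_i)\ge\tfrac12, \tag{4}
$$
$$
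y_i\le1+\psi(r_i+1)-\psi(r_i),\qquad 0<y_i-r_i\le\min\big(r_i+2,\sqrt{H_2(p)+2}\big). \tag{5}
$$

*Proof.* We have $e^{\psi(r)}=\max_{\mathcal G}\sum_kp_k\mathbf Eg_k(Z)e^{rZ}$. The value $g_k^r(x)$ maximizes $up_ke^{rx}-\lambda_ru^2/2$ over $u\in[0,1]$, which proves optimality. By dominated convergence, $\lambda_r$ and the mean of $Q_r$ are continuous in $r$. Jensen's inequality gives
$$
\psi(r')\ge\psi(r)+\log\int e^{(r'-r)x}dQ_r\ge\psi(r)+(r'-r)\int x\,dQ_r .
$$
Hence $\psi$ is convex, with the stated derivative. The density of $Q_r$ is nondecreasing with respect to $\mathcal N(r,1)$ and nonincreasing with respect to $\mathcal N(2r,1)$. So $r\le\psi'(r)\le2r$, and all the points $r_i$ exist.

On $[r_i,r_{i+1}]$, the concave function $\bar\psi-\psi$ vanishes at the ends and has maximum $1$. Therefore
$$
h_i[y_i-\psi'(r_i)]\ge1,\qquad h_i[\psi'(r_{i+1})-y_i]\ge1 .
$$
This gives the first inequality in (4). The second follows by Cauchy–Schwarz:
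$$
\sqrt2\,i\le\sum_{m<i}\sqrt{h_m[\psi'(r_{m+1})-\psi'(r_m)]}\le\sqrt{r_i\psi'(r_i)}\le\sqrt2\,r_i .
$$
Since $\psi'(r)\ge r$, we have $y_i\ge r_i+h_i/2$. Hence $\Lambda(y_{i+1})-\Lambda(y_i)\ge y_i/h_i\ge1/2$.

The chord lowered by $1$ is tangent to $\psi$, so $ty_i\le1+\psi(r_i+t)-\psi(r_i)$ for all $t\ge0$. Taking $t=1$ gives the first inequality in (5), and also $y_i\le2r_i+2$. Taking $t=y_i-r_i$ and using $\|p\|=N(0)\le N\le1$ gives $t^2\le2+H_2(p)$. ∎

In particular, $q_i\ge1+i/\sqrt{H_2(p)+2}$, so (2) does have a unique root.

**Lemma 2.** *(a) For every test $\phi$ there is $g\in\mathcal G$ with $D_\phi\le N_g$.*

*(b) Let $G_k:\mathbb R\to[0,1]$ be nondecreasing, with $\|G\|^2\le3$. Then there is a test with $D_\phi(r)\ge cN_G(r)$ for $r\ge1$ and $D_\phi(r)\ge cD(r)$ for $r\le1$.*

*Consequently, $cN(r)\le D(r)\le N(r)$ for $r\ge1$.*

*Proof.* Write $\phi_{(k)}(x)=\mathbf E_0[\phi\mid Y_k=x]$.

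(a) By independence and Bessel's inequality, $\sum_k\operatorname{Var}\phi_{(k)}(Z)\le1$. Take
$$
g_k(x)=\big(\tfrac12[\phi_{(k)}(x)+\phi_{(k)}(-x)]-\alpha\big)_+ .
$$

(b) Put $F_k(x)=[G_k(|x|)+w_k]\mathbf 1\{|x|>1\}$ and
$$
\phi=\Phi\Big(\sum_k[F_k(Y_k)-\mathbf EF_k(Z)]-t\Big),
$$
with $t$ chosen so that $\mathbf E_0\phi=\alpha$. The sum has bounded variance, so $|t|\le C$ by Chebyshev's inequality. Let $S_k$ be the sum without its $k$-th term. The same inequality gives $\mathbf E_0\Phi'(S_k+x-t)\ge c$ for $|x|\le2$. Hence $\phi_{(k)}-cF_k$ is even and nondecreasing in $|x|$, and
$$
D_\phi(r)\ge c\sum_kp_k[\mathbf EF_k(r+Z)-\mathbf EF_k(Z)]. \tag{6}
$$

For $r,x\ge1$, monotonicity of the likelihood ratio gives
$$
\frac{\mathbf P\{|Z|>x\}}{\mathbf P\{|r+Z|>x\}}\le\frac{\mathbf P\{|Z|>1\}}{\mathbf P\{|1+Z|>1\}}<\frac23 .
$$
So for $r\ge1$ the bracket in (6) is at least $\frac13\mathbf EF_k(r+Z)$. This is at least $\frac16\mathbf EG_k(r+Z)$, because $G_k$ is nondecreasing.

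For $r\le1$ the bracket is at least $w_k[\mathbf P\{|r+Z|>1\}-\mathbf P\{|Z|>1\}]\ge cw_kr^2$. On the other hand, Cauchy–Schwarz gives $D(r)\le\|p\|\sqrt{\cosh r^2-1}\le C\|p\|r^2$.

The last assertion follows by taking $G=g^r$. ∎

### Proof of Theorem 1

*Construction of a test.* Let $\varepsilon=\varepsilon(p)$ and $\ell=\log(1/\varepsilon)$. For each $i$, put
$$
s=\min\Big(1,\frac{\ell}{y_i-r_i}\Big),\qquad L=\Lambda(y_i+s)-\Lambda(y_i),\qquad\tau=\tau_L .
$$
Then $\tau(y_i)=y_i+s$ and $sy_i\le L\le sy_i+3/2$.

Choose $\rho\in[r_i,r_{i+1}]$ with $\psi'(\rho)=y_i$. Let $G^i=g^\rho\circ\tau^{-1}$ on the half-line $\tau(\mathbb R)$, and $G^i=0$ elsewhere. By (3) and (4),
$$
\|G^i\|^2=e^{-L}\le e^{-i}+\varepsilon^{q_i}.
$$
For $r\in[r_i,r_{i+1}]$, formula (3), convexity of $\tau$ and Jensen's inequality give
$$
\begin{aligned}
e^{r^2/2}N_{G^i}(r)&=e^{\psi(\rho)-L}\int e^{r\tau(x)-\rho x}\,Q_\rho(dx)\\
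&\ge\exp\{\psi(\rho)+(r-\rho)y_i+rs-L\}\\
&\ge\exp\{\psi(r)-\tfrac52-s(y_i-r_i)\}.
\end{aligned}
$$
Thus $N_{G^i}\ge e^{-5/2}\varepsilon N$ on this interval.

The functions $G_k=\sup_iG_k^i$ are nondecreasing, and $\|G\|^2\le\sum_i\|G^i\|^2\le3$. Lemma 2 now provides a test with $e(\phi)\ge c\varepsilon$.

*Bound for all tests.* Let $e(\phi)>0$, and let $K\ge2$ be an absolute constant to be chosen below. By Lemma 2 there is $g\in\mathcal G$ such that
$$
N_g(r)\ge K\varepsilon N(r)\quad(r\ge1),\qquad\text{where now }\ \varepsilon=c\,e(\phi)/K<1. \tag{7}
$$
It is enough to prove that $\sum_i\varepsilon^{q_i}\le C$. Indeed, since $q_i\ge1$, this implies $\varepsilon(p)\ge\varepsilon/C$.

Put $\ell=\log(1/\varepsilon)$, $L_i=\ell q_i$ and $I=\{i\ge16:L_i\le y_i\}$. Indices outside $I$ contribute at most $16+\sum_ie^{-i}$ to the sum. We show that each $i\in I$ needs a share $e^{-L_i}$ of $\|g\|^2$, and then add up the shares.

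*Step 1: separation of levels.* Let $B_0=(-\infty,y_0)$ and $B_j=[y_{j-1},y_j)$ for $j\ge1$. For $x\in B_j$, the function $r\mapsto\bar\psi(r)-rx$ is minimal at $r_j$. Hence
$$
\Delta(r,x):=\bar\psi(r)-rx-[\psi(r_j)-r_jx]\ge0 .
$$
The quantity $\Delta(r_i,x)$ is the sum of $h_m|y_m-x|$ over the $|i-j|$ intervals between $r_i$ and $r_j$. By (4), all these terms except possibly one are at least $1$. Therefore
$$
\Delta(r_i,x)\ge|i-j|-1,\qquad x\in B_j. \tag{8}
$$

*Step 2: a pointwise inequality.* Fix $i\in I$ and write
$$
y=y_i,\quad L=L_i,\quad \tau=\tau_L,\quad s=L/y\le1,\quad r=r_i+16s .
$$
Then $L-\ell=sr_i$, $16\le r\le2y$ and $y\le3r$. Define
$$
\Gamma(x)=\ell-L+r[\tau(x)-x]-\Delta(r,x).
$$
We claim that
$$
\Gamma(x)\le16-\Delta(r_i,x)/128\qquad\text{for }x>y/8. \tag{9}
$$
The bounds $\tau(x)-x\le sy/x$ and $\bar\psi(r)-\bar\psi(r_i)\ge16sy$ give
$$
\Gamma(x)\le16+\frac rx\,s(y-x)-\Delta(r,x),\qquad \Delta(r,x)\ge\Delta(r_i,x)+16s(y-x).
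$$
There are three cases.

- If $y/8<x\le y$, then $r/x\le16$, so $\Gamma(x)\le16-\Delta(r_i,x)$.
- If $y<x\le8r$, then $\Gamma(x)\le16-[16s(x-y)+\Delta(r,x)]/128$. The bracket is at least $\Delta(r_i,x)$.
- If $x>8r$, then $\Gamma(x)\le16-\Delta(r,x)$. Here $\Delta(r,x)\ge16x-[\bar\psi(r+16)-\bar\psi(r)]\ge16x-49r\ge8x$. Hence $\Delta(r_i,x)\le\Delta(r,x)+16x\le3\Delta(r,x)$.

This proves (9).

*Step 3: the share of one interval.* Consider
$$
N_g(r)/N(r)=e^{-\psi(r)}\sum_kp_k\mathbf Eg_k(Z)e^{rZ}.
$$
Let $x_0=\tau(y/8)\le3r/8+8$. Since $\ell\le L\le3r$, the event $Z\le x_0$ contributes at most
$$
e^{rx_0+\psi(0)-\psi(r)}\le e^{8r-r^2/8}\le Ce^{-3r}\le C\varepsilon .
$$
On the complementary event we change variables by (3). For $x\in B_j$ with $x>y/8$, inequalities (8) and (9) give
$$
e^{r\tau(x)-L-\psi(r)}\le\varepsilon\,e^{1+\Gamma(x)}e^{r_jx-\psi(r_j)}\le C\varepsilon\,e^{-|i-j|/128}e^{r_jx-\psi(r_j)} .
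$$
By the definition of $\psi(r_j)$ and by (3),
$$
\sum_kp_k\mathbf E\big[g_k(\tau(Z))e^{r_jZ-\psi(r_j)};Z\in B_j\big]\le\max\big(1,\|(g\circ\tau)\mathbf 1_{B_j}\|\big)\le1+e^L\|g\mathbf 1_{\tau(B_j)}\|^2 .
$$
Summing over $j$, we obtain
$$
\frac{N_g(r)}{N(r)}\le C_1\varepsilon\,(1+e^{L_i}m_i),\qquad m_i=\sum_je^{-|i-j|/128}\|g\mathbf 1_{\tau_{L_i}(B_j)}\|^2,
$$
with an absolute constant $C_1\ge1$. Take $K=2C_1$ in (7). Then $e^{-L_i}\le m_i$ for every $i\in I$.

*Step 4: summation.* Call $i\in I$ regular if $L_i\le L_j+|i-j|/4$ for all $j\in I$. Given $j\in I$, an index $i\in I$ that minimizes $L_i+|i-j|/4$ is regular, and it satisfies $e^{-L_j}\le e^{-L_i-|i-j|/4}$. Therefore
$$
\sum_{j\in I}e^{-L_j}\le C\sum_{i\text{ regular}}m_i .
$$

Fix $x\in\mathbb R$. For each regular $i$, there is at most one $j=j(i)$ with $x\in\tau_{L_i}(B_j)$, that is, with $\Lambda(x)-L_i\in\Lambda(B_j)$. By (4), the intervals $\Lambda(B_j)$ with $j\ge1$ have length at least $1/2$. Hence, for regular $i$ and $i'$,
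$$
|j(i)-j(i')|\le1+2|L_i-L_{i'}|\le1+|i-i'|/2 .
$$
So $i-j(i)$ takes each value at most three times. The total weight given to the point $x$ in $\sum_{i\text{ regular}}m_i$ is therefore at most $3\sum_{d\in\mathbb Z}e^{-|d|/128}$. It follows that this sum is at most $C\|g\|^2\le C$. ∎

**Lemma 3.** *Let $q\ge2$, $R\ge1$ and $K>0$. If $y_i-r_i\le\min\{r_i/(q-1)+K,\,R\}$ for all $i$, then $\varepsilon(p)\ge c(q,K)R^{-1/q}$.*

*Proof.* Since $r_i\ge i$, we have $q_i\ge1+i/R$, and also $q_i\ge q-(q-1)^2K/i$ for $i\ge1$. Take $\varepsilon=e^{-\ell}=(2R)^{-1/q}$ and split the sum $\sum_i\varepsilon^{q_i}$ into three parts.

- The terms with $i\le\ell$ add up to at most $(1+\ell)\varepsilon\le1$.
- Each term with $\ell<i\le qR$ is at most $C\varepsilon^q$.
- The terms with $i>qR$ add up to at most $\varepsilon^q/(1-\varepsilon^{1/R})\le CR\varepsilon^q$.

Hence the sum is at most $C$, and $\varepsilon(p)\ge\varepsilon/C$. ∎

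### Proof of Theorem 2

By (5), Lemma 3 applies with $q=K=2$ and $R=\sqrt{H_2(p)+2}$. It remains to use Theorem 1. ∎

### Proof of Theorem 3

For $a>1$, the quantity $H_2(p)$ is bounded, and Theorem 2 applies.

Let $a=1$. Taking $g_k=\mathbf 1\{x>r\}$ for $k\le e^{r^2/2}$, and $g_k=0$ otherwise, gives a lower bound for $N(r)$. Applying Cauchy–Schwarz to the channels $k>e^{r^2}$ gives an upper bound. Together they read
$$
\frac12\sum_{k\le e^{r^2/2}}p_k\le N(r)\le\sum_{k\le e^{r^2}}p_k+Cp_1 .
$$
Hence $N(r)\asymp\min\{1,(1+r^2)/\log n\}$, so $N(r+1)\le CN(r)$. By (5), $y_i-r_i\le C$, and Lemma 3 gives $\varepsilon(p)\ge c$.

Now let $a<1$. Put $\bar a=\max(a,1/2)$ and $R=\frac12\sqrt{\log n}$. We first show that
$$
\psi(r)=\psi(0)+\frac{r^2}{2\bar a}+O(1) \tag{10}
$$
on $[0,R]$ if $a\le1/2$, and on the larger interval $[0,a\sqrt{2\log n}]$ if $a>1/2$.

If $a\le1/2$, Cauchy–Schwarz gives $e^{\psi(r)}\le\|p\|e^{r^2}$. For the reverse bound, take $g_k(x)=w_ke^{rx-r^2}\mathbf 1\{x\le2r\}$ for $k\ge\sqrt n$, and $g_k=0$ otherwise. Since $w_k\le k^{-1/2}$, this sequence belongs to $\mathcal G$ when $r\le R$. It gives
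$$
e^{\psi(r)}\ge\tfrac12\|p\|e^{r^2}\sum_{k\ge\sqrt n}w_k^2\ge c\|p\|e^{r^2}.
$$

If $a>1/2$, put $v=r/a$, $U=e^{vZ-v^2/2}$ and $\lambda=p_1e^{r^2/(2a)}$. Then $\mathbf EU=1$, and $p_ke^{rZ}=\lambda(U/k)^a$ for $k\le n$. For $g\in[0,1]$ and $u\ge0$ we have $gu\le g^2+\min(u,u^2)$. Therefore
$$
e^{\psi(r)}/\lambda\le1+\mathbf E\int_0^\infty\min\{(U/t)^a,(U/t)^{2a}\}\,dt\le C .
$$
The choice $g_k(Z)=\mathbf 1\{k\le U\}$ gives $e^{\psi(r)}/\lambda\ge\mathbf E\lfloor\min(U,n)\rfloor$. For $v\le1$ this is at least $\bar\Phi(1/2)$. For $1\le v\le\sqrt{2\log n}$ it is at least
$$
\tfrac12\mathbf E[U;1\le U\le e^{v^2/2}]=\tfrac12[\Phi(v/2)-\tfrac12]\ge c.
$$
This proves (10).

By (10), each interval $[r_i,r_{i+1}]$ meets $[0,R]$ in a set of bounded length. So at least $cR$ of the points $r_i$ lie in $[R/4,R/2]$. For these points, convexity, (5) and (10) give $y_i=r_i/\bar a+O(1)$. Hence $q_i=(1-\bar a)^{-1}+O(1/R)$, and (2) yields $\varepsilon(p)\le CR^{-(1-\bar a)}$.

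For $a\le1/2$, Theorem 2 gives the matching bound. For $a>1/2$, we apply Lemma 3 with $q=1/(1-a)$ and $\sqrt{\log n+2}$ in place of $R$. By (5), it is enough to check that
$$
\psi(r+1)-\psi(r)\le r/a+C\qquad(r\ge0).
$$
For $r\le a\sqrt{2\log n}-1$, this follows from (10). For larger $r$, put $x_0=\max(r,\sqrt{2\log n})\le r/a+2$. Using the threshold $x_0$ in all $n$ channels shows that $N(r)\ge\bar\Phi(x_0-r)$. Splitting the expectations in $N(r+1)$ at $x_0$, we get
$$
N(r+1)\le e^{x_0-r}N(r)+\bar\Phi(x_0-r-1)\le Ce^{x_0-r}N(r).
$$
Thus $\psi(r+1)-\psi(r)\le x_0+C$, as required. Theorem 1 completes the proof. ∎

From now on we assume (1). Then $e^{-H(p)}\le\|p\|^2\le C_0/n$, so $\|p\|\asymp n^{-1/2}$ and $w_k\le Cn^{-1/2}$. It also follows that there is a set $\mathcal K$ of $\asymp n$ channels with $p_k\asymp1/n$. Note that $n\asymp be^{b^2/2}$.

For a single function $F$, write $\|F\|^2=\mathbf EF^2(Z)$. Since $\mathbf El_r(Z)l_{r'}(Z)=\cosh(rr')$, we have
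$$
v_r:=\|l_r-1\|=\sqrt2\sinh(r^2/2).
$$
Put $X_r=(l_r-1)/v_r$ and $\bar r=\max(r,1)$. Then
$$
|X_r(x)|\le C\big(1+e^{\bar r|x|-\bar r^2}\big). \tag{11}
$$
For $r\ge1$ this is immediate, and for $r\le1$ it follows from $|l_r(x)-1|\le r^2\cosh x$. Finally, let $\gamma=\Phi'(\Phi^{-1}(1-\alpha))$.

We use the mean central limit theorem [13]. If $\zeta_k$ are independent and centered, with total variance $v^2>0$, then the Wasserstein-1 distance between $\sum_k\zeta_k$ and $\mathcal N(0,v^2)$ is at most $v^{-2}\sum_k\mathbf E|\zeta_k|^3$. The bound extends to infinite sums by passing to the limit.

**Lemma 4.** *If $\mathbf EF(Z)=0$ and $\|F\|<\infty$, then*
$$
\Big|\max_\phi\mathbf E_0\,\phi\sum_kw_kF(Y_k)-\gamma\|F\|\Big|\le C\,\omega(F),
$$
*where $\omega(F)=n^{-1/2}\sup_{|x|\le b}|F(x)|+\|F\mathbf 1_{|x|>b}\|$. Moreover, $\omega(X_r)\le Ce^{-(b-2\bar r)^2/4}$ for $\bar r\le b/2$. Hence, for any $d_n\to\infty$,*
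$$
D(r)=(\gamma+o(1))\|p\|v_r\qquad\text{uniformly in }0<r\le(b-d_n)/2. \tag{12}
$$

*Proof.* The maximum is the integral over $[1-\alpha,1]$ of the quantile function of the sum. It is therefore 1-Lipschitz in Wasserstein distance, and it equals $\gamma v$ for the law $\mathcal N(0,v^2)$. Replace $F$ by the centered version of $F\mathbf 1_{|x|\le b}$. This changes both the maximum and $\|F\|$ by at most $\|F\mathbf 1_{|x|>b}\|$. The mean central limit theorem now gives the first claim.

The bound on $\omega(X_r)$ follows from (11), from $e^{b^2/4}\le\sqrt n$, and from the identity $\mathbf E[e^{2\bar r|Z|-2\bar r^2};|Z|>b]=2\bar\Phi(b-2\bar r)$. ∎

### Proof of Theorem 4

The series defining $\phi_\infty$ converges almost surely, since $\sum_k\mathbf E\min(1,p_ke^{Z^2/2})\le C[1+H(p)]$.

Let $1/2<\mu\le1$. Fix $\delta\in(0,1)$ and put $u^2=2(1-\delta)\log n$. Suppose that the signal is in channel $j$. It can turn acceptance into rejection only if the sum over the other channels lies in $[t-p_je^{\mu Y_j^2/2},t)$.

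Except on an event of probability at most $\exp(-n^{\delta/2})$, some $k\in\mathcal K\setminus\{j\}$ has $|\xi_k|>u$. Condition on the first such index $k$ and on all other coordinates. The conditional density of $p_ke^{\mu\xi_k^2/2}$ is at most $Cn^{1-\mu(1-\delta)}$. Consequently,
$$
D_\phi(r)\le\mathbf E\min\big\{1,Cn^{-\mu(1-\delta)}e^{\mu(r+Z)^2/2}\big\}+\exp(-n^{\delta/2}). \tag{13}
$$
The same event shows that the MAP threshold is at least $cn^{-\delta}$. So (13), with $\mu=1$, also holds for $\phi^*$.

We now use $\min(1,x)\le x^\beta$ and the identity
$$
\mathbf Ee^{\beta(r+Z)^2/2}=(1-\beta)^{-1/2}\exp\Big\{\frac{\beta r^2}{2(1-\beta)}\Big\},\qquad 0<\beta<1 .
$$
For $\mu=1$ and $r=\theta\sqrt{2\log n}$, take $\beta=1-\theta$. Since $\delta$ is arbitrary, we get $D_\phi(r)\le n^{-(1-\theta)^2+o(1)}$. By (12), $D(r)\asymp n^{\theta^2-1/2}$. This proves the first claim, and letting $\theta\downarrow0$ proves the second.

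For $1/2<\mu<1$, inequality (13) gives $D_\phi(1)\le n^{-\mu+o(1)}$, while $D(1)\asymp n^{-1/2}$.

For $\mu<1/2$, we use the Kolmogorov–Rogozin inequality [14]. If $\mathcal Q(\zeta)=\sup_x\mathbf P\{x\le\zeta\le x+h\}$ and the $\zeta_k$ are independent, then
$$
\mathcal Q\Big(\sum_k\zeta_k\Big)\le C\Big(\sum_k[1-\mathcal Q(\zeta_k)]\Big)^{-1/2}.
$$
Applying it with $h=1/n$ to the channels in $\mathcal K\setminus\{j\}$ gives
$$
D_\phi(r)\le\mathbf E\min\{1,Cn^{-1/2}e^{\mu(r+Z)^2/2}\}.
$$
Choose $1<\theta<\theta'<(2\mu)^{-1/2}$ and $r=\theta\sqrt{2\log n}$. Then $D_\phi(r)\le Cn^{\mu\theta'^2-1/2}+2n^{-(\theta'-\theta)^2}$. On the other hand, using the threshold $r$ in the channels of $\mathcal K$ shows that $D(r)\ge cN(r)\ge c$. ∎

### Proof of Theorem 5

*Bound for all tests.* Let $J=[\sqrt b,\,b/2-\sqrt b]$ and $F=|J|^{-1}\int_JX_r\,dr$. Since $\omega$ is a seminorm, $\omega(F)\le Ce^{-b}$. For $r,r'\in J$,
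$$
\mathbf EX_r(Z)X_{r'}(Z)=\frac{\sinh^2(rr'/2)}{\sinh(r^2/2)\sinh(r'^2/2)}\le\frac{e^{-(r-r')^2/2}}{(1-e^{-b})^2}.
$$
Therefore
$$
\|F\|^2\le(1+o(1))\frac{\sqrt{2\pi}}{|J|}\sim\sqrt{\frac{4\pi}{\log n}} .
$$
By (12) and Lemma 4, every test with $e(\phi)\ge0$ satisfies
$$
(\gamma-o(1))\,e(\phi)\le\frac1{|J|}\int_J\frac{D_\phi(r)}{\|p\|v_r}\,dr=\mathbf E_0\,\phi\sum_kw_kF(Y_k)\le\gamma\|F\|+Ce^{-b}.
$$
Hence $\mathcal E(p)\le(1+o(1))(4\pi/\log n)^{1/4}$.

*Excess power of $\hat\phi$.* The term $e^{z^2/4}$ of $f$ has bounded mean and squared norm $\sqrt{2/\pi}\,b+O(1)$. The other terms have squared norm $O(\sqrt b\log b)$. Thus
$$
V^2\sim\sqrt{2/\pi}\,b,\qquad \frac2V\sim\Big(\frac{4\pi}{\log n}\Big)^{1/4},\qquad\|p\|f(b)\asymp b^{1/4}. \tag{14}
$$
In particular, each summand of $T$ is at most $Cb^{-1/4}$ in absolute value. Let $T_k$ be $T$ without its $k$-th summand. Under $\mathrm H_0$, both $T$ and $T_k$ are within $Cb^{-1/4}$ of $\mathcal N(0,1)$ in Wasserstein distance.

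Put $u_k=\sqrt{2\log(1/p_k)}$. For large $n$ we have $u_k>b$ and $\sum_k\mathbf P\{|Z|\ge u_k\}\le1/b$. Hence $t\to\Phi^{-1}(1-\alpha)$. Define
$$
\chi_k(x)=\mathbf E_0\big[\bar\Phi\big(b^{1/10}(T_k+x-t)\big);\ |Y_j|<u_j\text{ for all }j\ne k\big].
$$
The derivative of the integrand in $x$ is bounded by $b^{1/10}$, and its Lipschitz constant is at most $b^{1/5}$. Dropping the restriction on the $Y_j$ and replacing $T_k$ by $Z$ therefore changes $\chi_k'$ by $o(1)$. So $\chi_k(x)\to1-\alpha$ and $\chi_k'(x)\to-\gamma$, uniformly in $k$ and in $|x|\le Cb^{-1/4}$.

Now
$$
1-\hat\phi_{(k)}(x)=\mathbf 1\{|x|<u_k\}\,\chi_k\big(w_k[f(x)-\mathbf Ef(Z)]/V\big). \tag{15}
$$
The function $f$ is nondecreasing in $|x|$ and constant for $|x|\ge b$. Hence $\hat\phi_{(k)}-(\gamma-o(1))w_kf/V$ is nondecreasing in $|x|$. It follows that, uniformly in $r>0$,
$$
D_{\hat\phi}(r)\ge(\gamma-o(1))\frac{\|p\|\,m(r)}V,\qquad m(r)=\mathbf Ef(r+Z)-\mathbf Ef(Z). \tag{16}
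$$
We compare this bound with $D(r)$ on two ranges, taking $d_n=\frac12\sqrt{\log b}$.

*The range $r\le(b-d_n)/2$.* For $f_0(x)=x^2+e^{x^2/4}$,
$$
\mathbf Ef_0(r+Z)-\mathbf Ef_0(Z)=r^2+\sqrt2\,(e^{r^2/2}-1)\ge2v_r .
$$
By (11), truncating $|x|$ at $b$ lowers this difference by at most
$$
Cv_r\int_b^\infty e^{-(x-2\bar r)^2/4}dx=o(v_r).
$$
The remaining term of $f$ is nondecreasing in $|x|$, so its contribution to $m(r)$ is nonnegative. Thus $m(r)\ge(2-o(1))v_r$. By (12) and (16), $D_{\hat\phi}(r)/D(r)\ge(2-o(1))/V$.

*The range $r>(b-d_n)/2$.* It suffices to show that $\|p\|m(r)/D(r)\to\infty$ uniformly. Here $\mathbf Ef(Z)\le C\sqrt b$ and $\mathbf Ef(r+Z)\ge\frac12e^{b^2/36}$, so $m(r)\ge\frac12\mathbf Ef(r+Z)$. By (14),
$$
\|p\|m(r)\ge cb^{1/4}\,\mathbf P\{|r+Z|>b\}. \tag{17}
$$
This settles the case $r\ge b$.

For $r<b$, put $d=2r-b\in(-d_n,b)$ and $\bar d=\max(d,1)$. Splitting $l_r$ at $|x|=b$ gives
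$$
D(r)\le\|p\|\,\|l_r\mathbf 1_{|x|\le b}\|+\mathbf P\{|r+Z|>b\},
$$
where
$$
\|l_r\mathbf 1_{|x|\le b}\|^2\le2e^{r^2}\bar\Phi(d)\le Cb^{1/8}e^{r^2-d^2/2}/\bar d .
$$
Integrating the last term of $f$ over $[b-1/\bar d,\,b]$, we obtain
$$
\mathbf Ef(r+Z)\ge cb^{1/4}\sqrt{\bar d}\int_{b-1/\bar d}^be^{r^2/2-(x-2r)^2/4}dx\ge cb^{1/4}\frac{e^{r^2/2-d^2/4}}{\sqrt{\bar d}}\ge cb^{3/16}\|l_r\mathbf 1_{|x|\le b}\| .
$$
Together with (17), this gives $\|p\|m(r)\ge cb^{3/16}D(r)$.

Combining the two ranges, $e(\hat\phi)\ge(2-o(1))/V$. By (14), this matches the bound for all tests.

*Absolute loss of power.* Let
$$
W=\sum_kp_kl_r(Y_k)\mathbf 1\{|Y_k|<u_k\}.
$$
By (15), the miss probability of $\hat\phi$ equals $(1-\alpha+o(1))\mathbf E_0W$, uniformly in $r$. Since $l_r(x)\le e^{x^2/2}$,
$$
\operatorname{Var}_0W\le\sum_kp_k^2\int_0^{u_k}e^{x^2/2}dx\le\frac Cb .
$$
The miss probability of any test is therefore at least
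$$
\mathbf E_0(1-\phi)W\ge(1-\alpha)\mathbf E_0W-C/\sqrt b .
$$
Since $\mathbf E_0W\le1$, the last assertion of the theorem follows. ∎
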